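# Successive Monotonicity and the Critical Width for Smoothed Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp threshold is found for the curse of dimensionality when a $C^2$ function with a known Hessian inclusion and independent random linear coefficients is minimized on a cube. The threshold is $\lambda=1$, where $\lambda$ is the product of the width of the cube, a bound on the densities of the coefficients, and an off-diagonal row norm of the Hessian inclusion. For fixed $\lambda<1$, fixed $\varepsilon$, and bounded second derivatives, guaranteed bounds with expected gap $\varepsilon n$ are computed in time polynomial in the dimension $n$. If $\lambda<1$ is fixed and the function is concave in each variable, a block form of successive monotonicity finds the exact minimum, in polynomial time with high probability. No sparsity is required. For every $\lambda>1$ there is an $\varepsilon$ for which error $\varepsilon n$ can require exponentially many evaluations.

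## 1 Introduction

Deterministic global optimization asks for a good point together with a proof that no other point is much better. We consider the problem

$$\min\; z(x)\qquad\text{for}\quad x\in X\subset\mathbf R^n,\quad X\text{ a cube.}$$

Subdivision with a quadratically convergent inclusion has the worst-case error bound $\mathcal O(\ell^{-2/n})$ after $\ell$ boxes [10], which says very little when $n$ is large.

Mentzer [9] proposed reducing the dimension itself by *successive monotonicity*. A variable whose derivative has a known sign is moved to an endpoint. This narrows the gradient inclusions of the other variables, which may then be fixed in turn. He suggested that such reductions could decide whether deterministic methods succeed in high dimension. His guarantee is local: exact bounds are obtained on some box around any point where no gradient component vanishes.

We ask how wide the box can be, for this method or any other. In the worst case no width is small enough, since an NP-hard quadratic program can be rescaled into an arbitrarily small cube without changing its Hessian. Following smoothed analysis [13], we therefore take

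$$z(x)=f(x)+c\cdot x,$$

where $f$ is chosen first and the $c_i$ are independent with bounded densities. The answer depends on a *coupling number* $\lambda$, defined below, which is proportional to the width of the cube.

- For fixed $\lambda<1$ and bounded second derivatives, guaranteed bounds with expected gap $\varepsilon n$ are found in polynomial time for each fixed $\varepsilon$. Inverse polynomial expected gaps take quasipolynomial time (Theorem 3).
- For fixed $\lambda<1$, successive monotonicity on blocks of variables finds the exact minimum over the vertices. With high probability the blocks have size $\mathcal O(\log n)$ and the time is polynomial (Theorem 9). This is the global minimum when $f$ is concave in each variable.
- For every $\lambda>1$ and some $\varepsilon>0$, error $\varepsilon n$ can require exponentially many evaluations, even for concave $f$. This holds for identically distributed coefficients with any law that has finite mean and attains the density bound. For uniform coefficients and explicit sparse quadratics the task is NP-hard under randomized reductions (Theorem 11).

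The positive results allow every variable to interact with every other, through terms of any order. They do not rest on convexity, and $z$ may have exponentially many local minima.

### 1.1 The Coupling Number

An interval $Y=[\underline Y,\overline Y]$ has width $w(Y)=\overline Y-\underline Y$. Throughout, $n\ge2$, $X=[0,1]^n$, $f\in C^2(X)$, and the $c_i$ are independent with densities at most 1.

We are given a symmetric Hessian inclusion $\mathbf H$, fixed before $c$ is drawn, so that $\partial_i\partial_jf(x)\in H_{ij}$ on $X$. We enlarge each interval $H_{ij}$ to contain zero and set

$$A_{ij}=w(H_{ij})\quad(i\ne j),\qquad A_{ii}=0,\qquad \lambda(\mathbf H)=\max_i\sum_jA_{ij}.$$

For a quadratic we can take $A_{ij}=|\partial_i\partial_jf|$. Note that the diagonal of the Hessian does not enter.

A problem on a cube of width $w$, with densities at most $\phi$, rescales to this form with coupling number $\phi w\max_i\sum_jA_{ij}$. The *critical width* is the value of $w$ that makes this product equal to one.

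The algorithms are given $\mathbf H$ and $c$. We assume exact arithmetic and count an evaluation of $f$ or $\nabla f$ as one operation. Constants in $\mathcal O(\cdot)$ depend only on $\lambda$.

### 1.2 Earlier Methods

The closest optimization results are those of Gamarnik, Goldberg and Weber [6], who adapt the recursion of Weitz [14] to discrete pairwise costs on graphs of bounded degree $\Delta$. For binary variables, with node costs uniform on $[-I_1,I_1]$ and edge costs uniform on $[-I_2,I_2]$, they obtain an approximation scheme when

$$\tfrac52(\Delta-1)^2I_2/I_1<1.$$

These instances have coupling number at most $2\Delta I_2/I_1$. Theorem 9 solves them exactly whenever this is bounded below one, in time polynomial in $n$ with an exponent independent of $\Delta$. Section 2 is a continuous interval version of their idea of conditioning on a variable and recursing.

Helmuth et al. [8] give counting and sampling algorithms for Ising models on sparse graphs with sufficiently strong random fields. Beier and Vöcking [2] obtain smoothed polynomial bounds for binary problems that have pseudopolynomial algorithms. We have no such algorithm to start from.

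Fixing several variables at once is familiar as persistency in pseudo-Boolean optimization [4] and as dead-end elimination [7]. What is new in Section 3 is the proof that small blocks suffice for every fixed $\lambda<1$, and that they can be found in polynomial time in dense problems.

The condition that density times coupling equal one is the classical instability condition for avalanches in the mean-field random-field Ising model [11]. Our lower bounds use this instability. The reduction from maximum cut through two-phase components follows Sly [12], and mean-field components are used for this purpose in [5].

## 2 Inclusions for General Functions

We construct a box that contains every global minimizer and has small expected widths. The basic step turns a derivative inclusion into an inclusion for a minimizer, with no loss of width on average.

### 2.1 Univariate Envelopes

Let $\underline g\le\overline g$ be step functions on $[0,1]$. For $\tau\in\mathbf R$, let $l(\tau)$ be the least minimizer of $\tau t+\int_0^t\overline g$ on $[0,1]$, and let $u(\tau)$ be the greatest minimizer of $\tau t+\int_0^t\underline g$.

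**Lemma 1** *If $V$ is Lipschitz and $\underline g\le V'\le\overline g$ almost everywhere, then every minimizer of $V(t)+\tau t$ lies in $[l(\tau),u(\tau)]$. Moreover,*

$$\int_{\mathbf R}\big(u(\tau)-l(\tau)\big)\,d\tau=\int_0^1(\overline g-\underline g)\,dt.$$

*Proof.* If $t<l(\tau)$, moving from $t$ to $l(\tau)$ changes $V(t)+\tau t$ by at most $\int_t^{l(\tau)}(\overline g+\tau)<0$. The case $t>u(\tau)$ is symmetric. In particular $l\le u$.

The minimum of $\tau t+\int_0^t\overline g$ is a concave function of $\tau$ with derivative $l(\tau)$ almost everywhere. For large $C$ it equals $0$ at $\tau=C$ and $-C+\int_0^1\overline g$ at $\tau=-C$. Hence $\int_{-C}^Cl=C-\int_0^1\overline g$. Likewise $\int_{-C}^Cu=C-\int_0^1\underline g$, and $l=u$ outside $[-C,C]$. □

### 2.2 Multivariate Inclusions

Suppose $H_{ii}\subseteq[-M,M]$ for all $i$, where $M\ge1$. For a box $Y\subseteq X$, expansion from its midpoint gives an inclusion $G_i(Y)$ for $\partial_if$ on $Y$ with

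$$w(G_i(Y))=Mw(Y_i)+\sum_jA_{ij}w(Y_j).\tag{2.1}$$

Divide $[0,1]$ into $K$ cells of length $\eta=1/K$. A *context* $\pi$ assigns a cell $J_j$ to each index $j$ in some set $P$. Let $\mathcal M(\pi)$ be the set of $x\in X$ such that $x_j\in J_j$ for $j\in P$, and $z(x)\le z(y)$ for all $y\in X$ with $y_P=x_P$. For the empty context this is the set of global minimizers.

We define boxes $Y^d(\pi)$ by recursion on $d$. For $j\in P$ we always take $Y_j^d(\pi)=J_j$. For $i\notin P$ we take $Y_i^0(\pi)=[0,1]$. When $d\ge1$ we define step functions by

$$[\underline g(t),\overline g(t)]=G_i\big(Y^{d-1}(\pi,\,i\mapsto J)\big)\qquad\text{for } t \text{ interior to the cell } J,\tag{2.2}$$

and set $Y_i^d(\pi)=[l(c_i),u(c_i)]$. These endpoints are grid points and are found by a single scan.

Define vectors by $\omega^0=\mathbf 1$ and $\omega^d=M\eta\mathbf 1+A\omega^{d-1}$.

**Lemma 2** *For every $c$, the box $Y^d(\pi)$ contains $\mathcal M(\pi)$. It does not depend on $c_P$, and $\mathbf E\,w(Y_j^d(\pi))\le\omega_j^d$ for all $j$.*

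*Proof.* We use induction on $d$. The case $d=0$ is clear, and so are the claims for coordinates in $P$. Independence of $c_P$ is immediate from the construction.

Let $i\notin P$ and $x\in\mathcal M(\pi)$. The function

$$V(t)=\min\{z(y)-c_it:\ y\in X,\ y_P=x_P,\ y_i=t\}$$

is Lipschitz, and $x_i$ minimizes $V(t)+c_it$. Suppose $V$ is differentiable at a point $t$ interior to a cell $J$, and let $y$ attain the minimum. Varying $y_i$ alone gives a function that touches $V$ from above at $t$, so $V'(t)=\partial_if(y)$. Since $y\in\mathcal M(\pi,i\mapsto J)$, the induction hypothesis puts $V'(t)$ in the interval (2.2). Lemma 1 now gives $x_i\in Y_i^d(\pi)$.

The step functions (2.2) do not depend on $c_i$. Integrating first over $c_i$ and using Lemma 1 and (2.1), we obtain

$$\mathbf E\,w(Y_i^d(\pi))\le\mathbf E\int_0^1(\overline g-\underline g)\le M\eta+\sum_jA_{ij}\omega_j^{d-1}.\qquad\square$$

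**Theorem 3** *Fix $\lambda<1$. Suppose $A$ has spectral radius at most $\lambda$, as it does when $\lambda(\mathbf H)\le\lambda$, and $H_{ii}\subseteq[-M,M]$ with $M\ge1$. For $0<\varepsilon\le\frac12$, a deterministic algorithm using $(nM/\varepsilon)^{\mathcal O(\log(M/\varepsilon))}$ operations returns $y\in X$ and a number $\underline Z$ such that*

$$\underline Z\le\min_Xz\le z(y)\quad\text{for every }c,\qquad\text{and}\qquad\mathbf E\,[z(y)-\underline Z]\le\varepsilon n.$$

*Proof.* Take

$$d=\Big\lceil\frac{\ln(4M/\varepsilon)}{1-\lambda}\Big\rceil,\qquad K=\Big\lceil\frac{4M^2}{(1-\lambda)\varepsilon}\Big\rceil,$$

and compute $Y=Y^d(\emptyset)$. Each call makes at most $nK$ recursive calls, which gives the operation count. Write $w_i=w(Y_i)$. Since $A$ is symmetric, $\mathbf 1^TA^k\mathbf 1\le n\lambda^k$, and so

$$\mathbf E\sum_iw_i\le n\Big(\lambda^d+\frac{M\eta}{1-\lambda}\Big)\le\frac{\varepsilon n}{2M}.$$

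Let $y_i=\overline Y_i$ if $c_i+\overline G_i(Y)\le0$, and $y_i=\underline Y_i$ otherwise. Expanding from the vertex $y$, for all $x\in Y$ we have

$$z(y)-z(x)\le\sum_iw(G_i(Y))\,w_i\le(M+\lambda)\sum_iw_i^2\le2M\sum_iw_i.$$

Since $Y$ contains the global minimizers, we can take $\underline Z=z(y)-2M\sum_iw_i$. □

## 3 Block Successive Monotonicity

We now minimize $z$ over the vertices of $X$. Here the recursion can be replaced by a procedure that fixes variables permanently and never branches outside a small block. We assume $\lambda(\mathbf H)\le\lambda<1$. The diagonal of $\mathbf H$ is not used.

### 3.1 Monotone Blocks

Consider a face of $X$ whose free coordinates form the set $U$. For nonempty $T\subseteq U$ and distinct $a,b\in\{0,1\}^T$, let

$$g(y)=z(b,y)-z(a,y),\qquad y\in[0,1]^{U\setminus T},$$

with the fixed coordinates suppressed. The interval $G_k=\sum_{j\in T}(b_j-a_j)H_{jk}$ contains zero and is an inclusion for $\partial_kg$. The mean value form with center $y$ gives the lower bound

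$$\min g\ \ge\ \Phi_{ab}(y)= g(y)-\sum_{k\in U\setminus T}\max\big(\overline G_ky_k,\ -\underline G_k(1-y_k)\big).$$

We use Baumann's center [1], $\hat y_k=-\underline G_k/w(G_k)$, with $\hat y_k=0$ if $w(G_k)=0$. It maximizes $\Phi_{ab}$, because $\Phi_{ab}$ is nondecreasing in $y_k$ below $\hat y_k$ and nonincreasing above it.

**Definition.** The pair $(T,a)$ is a *monotone block* on the face if $\Phi_{ab}(\hat y)\ge0$ for every $b\ne a$.

Fixing $x_T=a$ then preserves the minimum over the vertices of the face. For $|T|=1$ this is a slope version of the step in [9].

The minimizing vertex $v$ of $X$ is almost surely unique, and we assume this in the analysis. Put $s_j=1-2v_j$, and let $e(T)$ be the increase in $z$ when the coordinates of $v$ in $T$ are flipped. For $j\ne k$ put

$$h_{jk}=h_{kj}=-\min\,(s_js_kH_{jk}).$$

Then $0\le h_{jk}\le A_{jk}$, and for either value of $s_k$

$$\sum_{s_j=\pm1}h_{jk}=A_{jk}.\tag{3.1}$$

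Integrating the mixed second derivatives shows that, for disjoint $T$ and $R$,

$$e(T\cup R)\ge e(T)+e(R)-\sum_{j\in T}\sum_{k\in R}h_{jk}.\tag{3.2}$$

**Lemma 4** *On a face containing $v$, the pair $(T,v_T)$ is a monotone block if*

$$e(T')\ge\sum_{j\in T'}\ \sum_{k\in U\setminus T}h_{jk}\qquad\forall\,T'\subseteq T.$$

*Proof.* Let $b$ differ from $a=v_T$ on $T'$. The difference between the two sides is $\Phi_{ab}(v_{U\setminus T})$, which is at most $\Phi_{ab}(\hat y)$. □

Thus the test is as strong as a vertex expansion from the unknown optimum.

#### Example

Let $n$ be even and

$$f(x)=-\lambda\sum_{i=1}^{n/2}(x_{2i-1}-\tfrac12)(x_{2i}-\tfrac12),$$

with $c_i$ uniform on $[-\frac12,\frac12]$. With probability $\lambda^2$, both coefficients of a given pair lie in $(-\lambda/2,\lambda/2)$. That pair then has two local minima and no monotone variable. Successive monotonicity in single variables therefore holds with probability only $(1-\lambda^2)^{n/2}$, while blocks of two always succeed.

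### 3.2 Searching for Blocks

We will need blocks of size $\mathcal O(\log n)$, and there are too many such sets to try them all. We describe candidates by short words instead.

For each $j$, list the other $n-1$ indices in order of decreasing $A_{jk}$, breaking ties in a fixed way. A start $i\in U$ and a word in the letters *in*, *out* and *next* spell a set $T$ as follows. Initially $T=\{i\}$, and $i$ is the only marked index and the only member of a queue. Let $j$ denote the head of the queue.

- The letter *out* marks the first unmarked member of $U$ on the list of $j$.
- The letter *in* does the same, and also adds that index to $T$ and to the end of the queue.
- The letter *next* removes $j$ from the queue.

Letters that cannot be executed are ignored.

The *block procedure* starts with $U=\{1,\dots,n\}$. In each round it tries all starts, all words in order of increasing length, and all assignments to the sets they spell. It fixes the first monotone block found, and repeats until $U$ is empty.

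A word consisting only of the letter *in* eventually spells $U$, which is a monotone block with its best assignment. So the procedure ends at a minimizing vertex for every $c$. If words of length $L$ suffice in every round, it uses $12^Ln^{\mathcal O(1)}$ operations.

**Lemma 5** *For a nonempty index set $S$ and a positive integer $q$ there are sets $T$ and $N=N(S,q)$, with $\emptyset\ne T\subseteq S$ and $|N|\le q|S|$, such that*

$$\sum_{k\in S\setminus T}A_{jk}\le1/q\qquad\forall\,j\in T.$$

*They depend only on $S$, $q$ and $A$. For every $U\supseteq S$, the set $T$ is spelled by a word of length at most $|S|+|N\cap U|$.*

*Proof.* Start with $T=\{\min S\}$ and $N=\emptyset$, and process the members of $T$ in order of arrival. When $j$ is processed, let $r_1<r_2<\cdots$ be the positions on its list of the current members of $S\setminus T$. Let $t$ be the largest index with $r_t\le tq$, or zero if there is none. Add the first $tq$ entries of the list to $N$, or the whole list if it is shorter. Exactly $t$ of them lie in $S\setminus T$. Add these to $T$ in list order. The values of $t$ sum to $|T|-1$, so $|N|\le q|S|$.

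For $i>t$ we have $r_i>iq$. The value $A_{jk}$ at position $r_i$ is therefore at most the average of the values at positions $(i-1)q+1,\dots,iq$. Summing over $i>t$ gives at most $\lambda/q$.

To spell $T$, run through the unmarked members of $U$ among the entries selected for $j$. Write *in* for members of $S$ and *out* for the others, and then write *next*. Each *in* or *out* marks a new member of $N\cap U$. □

### 3.3 The Release Forest

To analyze the procedure we run it backward. Starting from $v$, we release variables while keeping a proof that the remaining ones are optimally set. This construction is not part of the algorithm.

We maintain a set $W$ of released indices and loads $p_j$, initially empty and zero, subject to the invariant

$$e(T)\ge p(T)=\sum_{j\in T}p_j\qquad\text{whenever } T\cap W=\emptyset.\tag{3.3}$$

The recursive operation $\mathrm{Load}(j,a)$ does nothing if $j\in W$. Otherwise it adds $a$ to $p_j$. If (3.3) now fails, it *releases* $j$ by adding it to $W$, which restores (3.3), and then calls $\mathrm{Load}(k,h_{kj})$ for every $k\ne j$ in increasing order. Each call is completed before the next begins.

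Fix a positive integer $r^*$. Let $\sigma_0=0$ and $\sigma_r=2^{r-r^*}$ for $1\le r\le r^*$. In stage $r=1,\dots,r^*$ we call $\mathrm{Load}(j,\sigma_r-\sigma_{r-1})$ for $j=1,\dots,n$. Let $W_r$ be the released set after stage $r$.

The released indices form a rooted forest $\mathcal G$. An index released by a call from $j$ is a child of $j$. An index released by a top-level call is a root and is labelled with its stage.

**Lemma 6** *Suppose a call releases $j$, and $T$ is an inclusion-minimal set violating (3.3) at that moment. Then $T$ lies in the subtree of $\mathcal G$ rooted at $j$.*

*Proof.* Let $R$ be the part of $T$ in that subtree, and suppose $T'=T\setminus R$ is nonempty. Let $p$ denote the loads at the moment of violation. Minimality gives $e(R)\ge p(R)$.

When the call ends, $T'$ is still unreleased, and each $k\in T'$ has received the additional load $h_{ki}$ from every $i\in R$. Hence

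$$e(T')\ge p(T')+\sum_{k\in T'}\sum_{i\in R}h_{ki}.$$

By (3.2), $e(T)\ge p(T)$, a contradiction. □

Let $F$ be any rooted forest on a set of indices, with its roots labelled by stages. Write $F\preceq\mathcal G$ if each root of $F$ is a root of $\mathcal G$ with the same label, and each other vertex of $F$ has the same parent in $\mathcal G$. Define

$$\mathrm{wt}(F)=\prod_{\text{roots}}2(\sigma_r-\sigma_{r-1})\prod_{\text{edges } jk}A_{jk},$$

where $r$ is the label of the root in question.

**Lemma 7** *For every such forest, $\Pr(F\preceq\mathcal G)\le\mathrm{wt}(F)$.*

*Proof.* Let $V$ be the vertex set of $F$. Fix the coefficients $c_j$ for $j\notin V$, and prescribe the values of $v_V$. Let $\Omega$ be the set of $c_V$ for which the minimizer is unique, takes these values, and gives $F\preceq\mathcal G$.

Once $v_V$ is prescribed, the other coordinates of $v$ do not depend on $c_V$. Thus $v$ and the $h_{jk}$ are constant on $\Omega$, and there

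$$e(T)=e_0(T)+\sum_{j\in T\cap V}s_jc_j$$

for a fixed function $e_0$.

We claim that the sequence of calls and releases is the same throughout $\Omega$. Suppose this holds up to a call $\mathrm{Load}(j,a)$ with $j\notin W$. If $j\in V$, the outcome is dictated by $F$. If $j\notin V$, no member of $V$ can be a descendant of $j$, because $V$ contains all ancestors of its members. By Lemma 6, $j$ is then released if and only if some set disjoint from $V$ violates (3.3). This condition does not involve $c_V$, which proves the claim.

For $j\in V$, let $\mathrm{Load}(j,a_j)$ be the call that releases it, and let $W$ and $p$ be the state just before this call. On $\Omega$ we have

$$0\le\min\{e(T)-p(T):\ j\in T,\ T\cap W=\emptyset\}<a_j.$$

The minimum equals $s_jc_j$ plus a fixed function of those $c_k$, $k\in V$, that are released after $j$. Integrate the coefficients in order of release. Each is confined to an interval of length $a_j$ and does not appear in the later conditions. So $\Omega$ has probability at most $\prod_{j\in V}a_j$.

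Here $a_j=\sigma_r-\sigma_{r-1}$ for a root, and $a_j=h_{jk}$ for a child of $k$. We now sum over the values of $v_V$, working from the leaves toward the roots. By (3.1) each edge contributes $A_{jk}$, and the sign of each root contributes a factor 2. □

Lemma 7 lets us estimate $\mathcal G$ as if it were a subcritical branching process. Choose $\gamma\in(0,1]$ so small that

$$\alpha=\gamma-\lambda(e^\gamma-1)>0.$$

**Lemma 8** *The probability that some tree of $\mathcal G$ has more than $m$ vertices is at most $6ne^{-\alpha m}$. For every labelled rooted tree $B$, index set $N$, and stage $r$,*

$$\mathbf E\big[e^{\alpha|N\cap W_r|}\,\mathbf 1_{B\preceq\mathcal G}\big]\le\mathrm{wt}(B)\exp\big(|B|+4\sigma_r|N|\big).\tag{3.4}$$

*Proof.* A *marked tree* is a rooted tree together with a subset $Q\subseteq N$ of its vertices that contains every vertex without children. Give it the weight $(e^\alpha-1)^{|Q|}\prod_{\text{edges}}A_{jk}$. Let $g_j$ be the total weight of the marked trees rooted at $j$. We first show that

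$$1+g_j\le e^\gamma\qquad\text{and}\qquad\sum_jg_j\le(e^\gamma-1)|N|.\tag{3.5}$$

Let $g_j^d$ count only trees with at most $d$ levels, so that $g_j^0=0$. Splitting at the root gives

$$\ln(1+g_j^{d+1})\le\alpha\mathbf 1_{j\in N}+\sum_k\ln(1+A_{jk}g_k^d)\le\alpha\mathbf 1_{j\in N}+\sum_kA_{jk}g_k^d.$$

If $g^d$ satisfies (3.5), the right side is at most $\gamma$. By the symmetry of $A$, its sum over $j$ is at most $\gamma|N|$. Since $e^t-1\le t(e^\gamma-1)/\gamma$ on $[0,\gamma]$, the vector $g^{d+1}$ also satisfies (3.5). This proves (3.5) by induction.

Now expand

$$e^{\alpha|N\cap W_r|}=\sum_{Q\subseteq N\cap W_r}(e^\alpha-1)^{|Q|}.$$

To each $Q$ associate the forest $F\preceq\mathcal G$ consisting of $B$, the members of $Q$, and their ancestors. Deleting the edges of $B$ leaves, at each vertex of $B$, either a marked tree or a single unmarked vertex. The other components are marked trees whose roots are distinct and have labels at most $r$. By Lemma 7, the left side of (3.4) is at most

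$$\mathrm{wt}(B)\prod_{j\in B}(1+g_j)\prod_{j=1}^n(1+2\sigma_rg_j).$$

Together with (3.5) this gives (3.4).

For the first claim, let $N$ contain all indices and apply the same expansion to the subsets of a single tree $D$ of $\mathcal G$. Summing over its root and label gives

$$\mathbf E\sum_De^{\alpha|D|}\le2\sum_j(1+g_j)\le6n.$$

Markov's inequality completes the proof. □

### 3.4 Exact Bounds

**Theorem 9** *Fix $\lambda<1$ and suppose $\lambda(\mathbf H)\le\lambda$. For every $c$, the block procedure returns a minimizer of $z$ over the vertices of $X$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ it uses only blocks of size $\mathcal O(\log(n/\delta))$ and stops after $(n/\delta)^{\mathcal O(1)}$ operations.*

*Proof.* Correctness was shown in Section 3.2. Choose $r^*$ so that $\sigma_1\le\delta/(6n)$, and put

$$m=\big\lceil\alpha^{-1}\ln(18n/\delta)\big\rceil,\qquad L=\big\lceil\alpha^{-1}\big(12m+\ln(3n/\delta)\big)\big\rceil.$$

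Each of the following properties fails with probability at most $\delta/3$.

1. Nothing is released in stage 1.
2. Every tree of $\mathcal G$ has at most $m$ vertices.
3. For every tree $B\preceq\mathcal G$ with label $r\ge2$ and $|B|\le m$, and every nonempty $S\subseteq B$, we have $|N(S,1/\sigma_{r-1})\cap W_r|<L$.

The first two bounds follow from Lemmas 7 and 8. For the third, there are at most $4^{t-1}$ shapes of rooted tree on $t$ vertices. Summing over the indices and the root label gives weight at most $2n$ for each shape. So the trees with at most $m$ vertices have total weight at most $n4^m$. Each has at most $2^m$ subsets $S$, and $4\sigma_r|N(S,1/\sigma_{r-1})|\le8m$. By (3.4) the failure probability is at most

$$n\,8^me^{9m-\alpha L}\le\delta/3.$$

Assume all three properties, and consider any round, with free set $U$. The current face contains $v$, since $v$ is unique. We show that a word of length at most $m+L$ succeeds.

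Suppose some $j\in U$ is never released. Then (3.3) gives $e(\{j\})\ge\sigma_{r^*}=1\ge\sum_{k\ne j}h_{jk}$. By Lemma 4, $(\{j\},v_j)$ is a monotone block.

Otherwise let $B$ be the most recently created tree of $\mathcal G$ that meets $U$. Let $r\ge2$ be its label, and put $S=B\cap U$. Take $T$ from Lemma 5 with $q=1/\sigma_{r-1}$. Since $U\subseteq W_r$, the set $T$ is spelled by a word of length at most $m+L$.

Consider the moment just before the call that released the root of $B$. All of $U\setminus S$ has been released, all earlier calls are complete, and $S$ is unreleased. Every $j\in T$ therefore has load

$$p_j\ \ge\ \sigma_{r-1}+\sum_{k\in U\setminus S}h_{jk}\ \ge\ \sum_{k\in U\setminus T}h_{jk}.$$

By (3.3) and Lemma 4, $(T,v_T)$ is a monotone block. Since $m+L=\mathcal O(\log(n/\delta))$, the theorem follows. □

If $f$ is concave in each variable, the vertex returned is a global minimizer on $X$. For multilinear $f$, applying the theorem to both $z$ and $-z$ gives the exact range.

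## 4 Beyond the Critical Width

Fix $\lambda>1$ and a rational $\beta\in(1,\lambda)$. Let the $c_i$ have a common law with finite mean and a density whose essential supremum is 1. We show that a group of variables can act as one switch on which the random coefficients have almost no net effect.

Let $F$ and $Q$ be the distribution and quantile functions of this law, and let $I(\mu)=\int_0^\mu Q$. The continuous function $I(\mu)-\beta\mu^2/2$ is not convex on $[0,1]$. Otherwise $Q(\mu)-\beta\mu$ would be nondecreasing, and the density would be at most $1/\beta$. It therefore has a supporting line with more than one point of contact. Thus for some $\theta$ the function

$$\Psi(\mu)=I(\mu)-\beta\mu^2/2+\theta\mu$$

attains its minimum $\Psi_*$ at more than one point. Let $\bar\mu-r$ and $\bar\mu+r$ be its least and greatest minimizers, so that $r>0$.

Divide $n=mN$ variables into $m$ groups of size $N$. Let $\mu_a$ be the mean of the variables in group $a$, and let $y_a=\mu_a-\bar\mu$. Call a $C^2$ function $\psi$ on $[-1,1]^m$ *admissible* if it is concave in each variable and $|\partial_a\psi|\le1$. For $\kappa>0$ put

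$$f_\psi(x)=N\sum_a\big(\theta\mu_a-\beta\mu_a^2/2\big)+\kappa N\psi(y).$$

**Lemma 10** *Given $\xi>0$, let $\kappa$ be sufficiently small and then $N$ sufficiently large. For every $m$, with probability at least $0.99$, all admissible $\psi$ satisfy*

$$\Big|\min_X\,(f_\psi+c\cdot x)-n\Psi_*-\kappa N\min_{[-r,r]^m}\psi\Big|\le\kappa\xi n.$$

*Proof.* For a prescribed group mean $\mu$, the least value of $\sum c_ix_i$ over the group is $N\int_0^\mu Q_N$, where $Q_N$ is the empirical quantile function of its coefficients. If $F_N$ is the empirical distribution function, then

$$\sup_\mu\Big|\int_0^\mu Q_N-I(\mu)\Big|\le\int_0^1|Q_N-Q|=\int_{\mathbf R}|F_N-F|.$$

The expectation of the right side tends to zero by dominated convergence, since $\mathbf E|F_N-F|\le2\min(F,1-F)$. Choose $N$ so that it is at most $\kappa\xi/200$. By Markov's inequality, with probability at least $0.99$ the minimum over $X$ is, for all $\psi$, within $\kappa\xi n/2$ of

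$$N\min_{\mu\in[0,1]^m}\Big(\sum_a\Psi(\mu_a)+\kappa\psi(y)\Big).\tag{4.1}$$

The minimum of $\psi$ on $[-r,r]^m$ is attained at a vertex, where every $\Psi(\mu_a)$ equals $\Psi_*$. This gives the required upper bound on (4.1).

For the lower bound, let $D(\mu)\le1$ be the distance from $\mu$ to $[\bar\mu-r,\bar\mu+r]$. For small $\kappa$ we have $\Psi\ge\Psi_*+\kappa$ wherever $D\ge\xi/2$. Hence $\Psi\ge\Psi_*+\kappa(D-\xi/2)$ everywhere. Also $\psi(y)\ge\min_{[-r,r]^m}\psi-\sum_aD(\mu_a)$. Adding these bounds proves the lemma. □

**Theorem 11** *For every $\lambda>1$ and every law as above there is an $\varepsilon>0$ with the following properties.*

*(a) For infinitely many $n$ there is a Hessian inclusion with $\lambda(\mathbf H)\le\lambda$ and $H_{ii}\subseteq[-1,1]$ for which the following holds. Suppose a possibly randomized algorithm makes at most $q$ evaluations of $f$ and $\nabla f$, and for every concave $f$ with this inclusion estimates $\min_Xz$ within $\varepsilon n$ with probability at least $2/3$. Then $q\ge e^{\varepsilon n}$.*

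*(b) Let the law be uniform on $[0,1]$, with $c$ given by its binary digits. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves this accuracy and probability for all explicit rational quadratics with coupling number at most $\lambda$. This remains true for quadratics that are concave in each variable and have a bounded number of nonzero entries in each Hessian row.*

*Proof.* (a) Let $\chi(t)=\frac16\max(t-r/2,\,0)^3$. For $\tau\in\{-1,1\}^m$ put

$$\psi_\tau(y)=-m\,\chi(\tau\cdot y/m).$$

This function is concave and admissible. Its second derivatives are at most $1/m$ in absolute value, and its minimum on $[-r,r]^m$ is $-mr^3/48$.

The functions $f_{\psi_\tau}$, and the function $f_0$ obtained from $\psi=0$, share a Hessian inclusion. Its entries are $[-\beta/N-\kappa/n,\ \kappa/n]$ within groups and $[-\kappa/n,\ \kappa/n]$ between groups. Apply Lemma 10 with $\xi=r^3/200$, taking $\beta+2\kappa\le\lambda$ and $N\ge\lambda$. The inclusion then meets the stated bounds. With probability at least $0.99$, the minimum for $f_0$ differs from the minimum for every $f_{\psi_\tau}$ by more than $\kappa r^3n/100$. Take $\varepsilon\le\kappa r^3/200$, so that no answer is then correct for both.

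Choose $\tau$ uniformly, and run the algorithm on $f_0$ and on $f_{\psi_\tau}$ with the same $c$ and the same random choices. The points evaluated in the first run are independent of $\tau$. By Hoeffding's inequality, each has $\tau\cdot y\ge rm/2$ with probability at most $e^{-r^2m/8}$. If none does, the two runs coincide. Both answers are correct with probability at least $1/3$, so

$$\tfrac13\le0.01+q\,e^{-r^2n/(8N)}.$$

Taking also $\varepsilon<r^2/(8N)$ proves the claim for all large $m$.

(b) For the uniform law, $\theta=(\beta-1)/2$, $\Psi_*=0$, and $\bar\mu=r=\frac12$. By [3] there is a $\zeta>0$ such that estimating the maximum cut of a 3-regular graph on $m$ vertices within $\zeta m$ is NP-hard. Given such a graph, with edge set $E$ and maximum cut $C$, let

$$\psi(y)=\tfrac13\sum_{ab\in E}y_ay_b.$$

This function is admissible, and its minimum on $[-\frac12,\frac12]^m$ is $(|E|-2C)/12$. Apply Lemma 10 with $\xi=\zeta/12$ and a rational $\kappa\le\lambda-\beta$. Then $f_\psi$ is a rational quadratic, concave in each variable, with at most $4N$ nonzero entries in each Hessian row. Its coupling number is at most $\beta+\kappa$.

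Generate the digits of $c$ as they are requested. For $\varepsilon\le\kappa\zeta/12$, the supposed algorithm determines $C$ within $\zeta m$ with probability at least $0.65$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 5 Discussion

In the smoothed model, these results confirm the expectation of [9] that monotonicity can remove the curse of dimensionality. For functions concave in each variable, block successive monotonicity is exact, and polynomial with high probability, at every fixed fraction of the critical width. Theorem 11 shows that no method has such a guarantee at any larger fixed multiple. For general functions with bounded second derivatives, the same width separates polynomial from exponential cost at small fixed error per variable.

The use of exact arithmetic does not affect the comparison with Theorem 11(b). For a rational quadratic, the block procedure uses $c$ only to compare signed sums of the $c_j$ with rational numbers. There are at most $7^n$ possible comparisons, and each sum has density at most 1. With probability $1-\delta$, all of them are decided by $\mathcal O(n+\log(1/\delta))$ binary places of each coefficient.

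The bound in the block test can be replaced by any stronger valid bound computable in polynomial time, such as its maximum with an LP-form bound, and Theorem 9 still holds. This is likely to matter in practice. The exponents in our estimates are large and grow as $\lambda$ approaches one.

Two questions remain open. We have no result at $\lambda=1$ itself. For functions whose minimizers may have interior coordinates, we do not know whether the quasipolynomial cost of Theorem 3 at inverse polynomial error can be made polynomial.
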